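# Optimal-Time Tolerant Testing of Half-Spaces with Queries in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to approximate, within an additive error $\epsilon$, the distance from a black-and-white figure in the cube $[0,1]^d$ to the nearest half-space, where distance is measured by volume. For fixed $d$, the best previous bound was $\epsilon^{-d}\,\mathrm{polylog}(1/\epsilon)$. We give an algorithm that makes nonadaptive queries and runs in time $2^{\mathrm{poly}(d)}\epsilon^{-2}$. This is optimal up to a constant factor in every fixed dimension. The algorithm also finds a half-space whose error is within $\epsilon$ of the best.

We then ask how much of this is possible with uniform samples alone. In the plane, they give the optimal time $O(\epsilon^{-2})$ for half-planes, and they can simulate any query algorithm for the distance to convexity at the cost of constant factors in time and error. This answers, for additive approximation, a question of Berman, Murzabulatov, and Raskhodnikova. For fixed $d\ge3$ and $\gamma>0$, uniform samples give time $O(\epsilon^{-(d+1)/2-\gamma})$ for half-spaces. However, no uniform algorithm runs in time $2^{\mathrm{poly}(d)}\mathrm{poly}(1/\epsilon)$, unless Learning with Errors has a subexponential algorithm.

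## 1 Introduction

How quickly can one find the hyperplane that best separates the black part of a large noisy image from its white part? At accuracy $\epsilon$, there are about $\epsilon^{-d}$ essentially different hyperplanes in $d$ dimensions, and the fastest known algorithms for fixed $d$ examine all of them. We show that an algorithm that chooses where to look can remove $d$ from the exponent.

A *figure* is a Borel set $C\subseteq[0,1]^d$, where $d\ge2$. Points of $C$ are black, and the other points of the cube are white. A figure is a *half-space* if it is the intersection of the cube with a half-space of $\mathbb R^d$. The distance between figures $C$ and $H$ is the volume of their symmetric difference. If $f$ equals $1$ on black points and $-1$ on white points, then

$$\mathrm{dist}(C,H)=\frac12+\frac12\int f-\int_H f. \tag{1}$$

The distance from $C$ to a property is the infimum of its distances to the figures with that property.

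**Definition 1.1.** *An* $\epsilon$-approximation algorithm *for a property outputs a number that, with probability at least $2/3$, is within $\epsilon$ of the distance from the input to the property. In general, it may query the color of any point. It is* nonadaptive *if its queries do not depend on the answers. It is* uniform *if all it sees are independent uniformly random points with their colors.*

Such an algorithm is a tolerant tester [20]: it distinguishes distance at most $\epsilon_1$ from distance at least $\epsilon_2$ whenever $\epsilon_2-\epsilon_1>2\epsilon$. We charge unit time for a query, a random real number, an arithmetic operation, and the rounding of a coordinate to a grid index. Bit complexity is discussed in Remark 2.8.

Berman, Murzabulatov, and Raskhodnikova [2] compared uniform samples with queries for non-tolerant testing in the plane. They found that queries give no advantage for half-planes and a polynomial advantage for convexity. They asked whether uniform samples suffice for the optimal *running time* of tolerant testers for these two properties, and what happens in higher dimensions.

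The same authors [3] gave uniform $\epsilon$-approximation algorithms with running time $O(\epsilon^{-3}\log(1/\epsilon))$ for half-planes and $O(\epsilon^{-8})$ for convexity. They also observed that $\Omega(\epsilon^{-2})$ queries are necessary. Matheny and Phillips [19] approximate the maximum half-space discrepancy of an arbitrary colored point set. Applied to a uniform sample, their algorithm approximates the distance to a half-space in time $\epsilon^{-d}\,\mathrm{polylog}(1/\epsilon)$. We know of no better bound for fixed $d$, with or without queries.

### 1.1 Our Results

Our main result (Theorem 2.1) is a nonadaptive $\epsilon$-approximation algorithm for the half-space property with running time $2^{\mathrm{poly}(d)}\epsilon^{-2}$. Thus, in fixed dimension, finding a nearly best half-space costs only a constant factor more than estimating the error of one given half-space. Within the same time, we compute an explicit approximation to the errors of all half-spaces (Theorem 2.2).

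For uniform algorithms, the answer depends on the dimension.

- In the plane, they match query algorithms for both half-planes and convexity, up to constant factors in time and error (Theorem 3.1).
- For half-spaces with $d\ge3$, they achieve every exponent above $(d+1)/2$ (Theorem 3.3). This is almost optimal for $d=3$.
- Their exponent must grow with $d$ in the statistical query model (Theorem 4.3). Assuming subexponential hardness of Learning with Errors, no uniform algorithm of any kind runs in time $2^{\mathrm{poly}(d)}\mathrm{poly}(1/\epsilon)$ (Theorem 4.4).

| Property | Previous work | This work |
|---|---|---|
| Half-plane | $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$, uniform [19] | $\Theta(\epsilon^{-2})$, uniform |
| Half-space, $d\ge3$ | $\epsilon^{-d}\,\mathrm{polylog}(1/\epsilon)$, uniform [19] | $\Theta(\epsilon^{-2})$, nonadaptive; $O(\epsilon^{-(d+1)/2-\gamma})$, uniform |
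| Convexity, $d=2$ | $O(\epsilon^{-8})$, uniform [3] | time $T(\epsilon)$ with queries implies uniform time $O(T(\epsilon/2))$ |

Table 1: Running time of $\epsilon$-approximation algorithms, for fixed $d$ and $\gamma>0$.

### 1.2 Connection to Learning

Our half-space algorithms are proper agnostic learners under the uniform distribution: they output a half-space whose error exceeds the optimum by at most $\epsilon$. The query algorithm accepts real-valued inputs. It therefore also works under any known density on the cube that is bounded by $B$, in time $2^{\mathrm{poly}(d)}B^2\epsilon^{-2}$.

The closest work on learning with queries is by Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis [10]. They agnostically learn half-spaces under the Gaussian distribution in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\epsilon)}$, and deduce a conditional separation between queries and samples. They also give evidence against proper learning in time $\mathrm{poly}(d/\epsilon)$. Their algorithm is efficient when the accuracy is fixed and the dimension grows. Ours addresses the opposite regime, which is the natural one for images.

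### 1.3 Our Techniques

By (1), we need to maximize $\int_Hf$. We write the indicator of $H$ as a smooth function plus a sum of oscillating terms. Each term is supported in a slab of some width $w$ around the boundary of $H$. The smooth part can be computed from $O(\epsilon^{-2})$ samples in linear time.

There are about $w^{-d}$ slabs of width $w$. However, an $L^2$ inequality shows that only about $1/(w\beta^2)$ of them have normalized correlation at least $\beta$ with $f$. Since we need $\beta\approx\epsilon/w$, only about $w/\epsilon^2$ slabs matter. The same inequality holds inside every vertical column of the cube. So we build short tables of the significant slabs in thin columns, merge them into tables for thicker columns, and prune after each merge.

The difficulty is the cost of merging. Estimating an average within $\beta$ takes $\beta^{-2}$ random subcolumns, and each of them has a table of size proportional to $\beta^{-2}$. This loses a factor of $\beta^{-2}$ at every level of the recursion. We avoid the loss by combining many crude tables with a few accurate ones. An accurate table is long, but it differs little from a slightly cruder one, so the difference needs few samples. The two effects cancel, and the total time is close to the length of the final table.

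Several ingredients are borrowed. Searching with lists that stay short by Parseval's identity is the idea of Goldreich and Levin [13] and of Kushilevitz and Mansour [18]. It also underlies sparse Fourier transforms such as [16], but computing $\epsilon^{-2}$ Fourier coefficients in that way would already exceed our time bound. Assembling long line integrals from short ones is standard in fast Radon transforms [5, 7], and recentering Taylor expansions is standard in the fast multipole method [14]. Our $L^2$ inequality is a version of the frame bound for ridgelets [9]. Combining crude and accurate estimates is the multilevel Monte Carlo method [15, 12]. What is new here is its recursive use on pruned tables.

## 2 The Nonadaptive Algorithm for the Half-Space Property

This section proves our main theorem.

**Theorem 2.1.** *There is a nonadaptive $\epsilon$-approximation algorithm for the half-space property of figures in $[0,1]^d$ with running time $2^{\mathrm{poly}(d)}\epsilon^{-2}$. It also outputs a half-space whose distance to the input is within $\epsilon$ of the minimum. Both outputs are correct with probability at least $4/5$.*

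Let $m=d-1$, and write points as $(x,y)$ with $x\in[0,1]^m$. Identify $(a,b)\in\Theta=[-1,1]^m\times[-d,d]$ with the function $h(x)=a\cdot x+b$. For a Borel function $f:[0,1]^d\to[-1,1]$, extended by zero, define

$$F(h)=\int_{y\le h(x)}f(x,y)\,dx\,dy .$$

**Theorem 2.2.** *There is an algorithm that queries $f$ nonadaptively, runs in time $2^{\mathrm{poly}(d)}\epsilon^{-2}$, and outputs a subdivision of $\Theta$ into at most $2^{\mathrm{poly}(d)}\epsilon^{-2+1/(5d^2)}$ boxes, with a polynomial of degree at most $5d^2+2$ for each box. With probability at least $1-1/(10d)$, every polynomial is within $\epsilon$ of $F$ on its box.*

*Proof of Theorem 2.1.* Up to a null set, every half-space has the form $\{y\le h(x)\}$ with $h\in\Theta$ in one of $2d$ coordinate systems. Indeed, let $y$ be the coordinate in which its normal is largest in absolute value, reflect $y$ if necessary, and clip $b$ to $[-d,d]$. We apply Theorem 2.2 with accuracy $\epsilon'=\epsilon/10$ in each system. All runs succeed with probability at least $4/5$.

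Feasibility of $t$ polynomial inequalities of degree at most $k$ in $d$ real variables can be decided with $(tk)^{O(d)}$ arithmetic operations [22]. Hence binary search finds the maximum of each polynomial on its box, within $\epsilon'$, in time $2^{\mathrm{poly}(d)}\log(1/\epsilon)$. The total over all boxes is $2^{\mathrm{poly}(d)}\epsilon^{-2}$.

Let $\theta$ be the largest value certified in this way. It is within $2\epsilon'$ of $\max_H\int_Hf$. By repeated halving, we find a box of side at most $\epsilon'/d$ in which the corresponding polynomial reaches $\theta$. The function $F$ is $d$-Lipschitz in the maximum norm, so every $h$ in this box satisfies $F(h)\ge\max_H\int_Hf-4\epsilon'$. Finally, $\int f$ is the value of $F$ at $(a,b)=(0,d)$, so we know it within $\epsilon'$. The theorem follows from (1). □

The rest of the section proves Theorem 2.2.

### 2.1 Splitting by Width

Fix an integer $L\ge5d^2$. We use $L=5d^2$ here and a larger value in Section 3. Write $A\lesssim B$ if $A\le2^{\mathrm{poly}(L)}B$. Let $R$ be a power of 2, and set

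$$\eta=R^{-L},\qquad W=R^{-3d-3},\qquad k=L+2,\qquad \Gamma=R^{1/(4L)}.$$

We assume that $R$ is *large*: each of the finitely many expressions below that is $\lesssim\log^2R$ is at most $\sqrt\Gamma/2$. This holds once $R\ge2^{\mathrm{poly}(L)}$. We will achieve error $\lesssim\eta$ in time $\lesssim\eta^{-2}$, using at most $\eta^{-2}/R$ boxes. This suffices, because the least large $R$ for which the error bound is at most $\epsilon$ satisfies $1/\eta\lesssim1/\epsilon$.

**Lemma 2.3.** *There is a piecewise polynomial $\phi\in C^{k+d}(\mathbb R)$, supported in $[-1,1]$, with $\int\phi=1$ and $\int t^i\phi(t)\,dt=0$ for $1\le i\le d$. Its antiderivative and its derivatives of order at most $k+d$ have absolute value $\lesssim1$ and can be evaluated in time $\lesssim1$.*

*Proof.* Let $\psi$ be the multiple of $\max(0,1-t^2)^{k+d+1}$ with integral 1, and let

$$\phi(t)=\sum_{j=1}^{d+1}(-1)^{j+1}\binom{d+1}{j}\frac{d+1}{j}\,\psi\Big(\frac{(d+1)t}{j}\Big).$$

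The moment conditions follow from the identity $\sum_{j=0}^{d+1}(-1)^j\binom{d+1}{j}j^i=0$, valid for $0\le i\le d$. The other claims follow from the formula. □

Let $\Phi(t)=\int_{-\infty}^t\phi$ and $\kappa(t)=\Phi(t)-\Phi(t/2)$. Fix $\Lambda\lesssim1$ such that $\Lambda\ge e^d$ and $|\Phi^{(i)}|\le\Lambda/8$ for $0\le i\le k+d$. The function $\kappa$ is supported in $[-2,2]$, so $\|\kappa^{(i)}\|_1\le\Lambda$. Integration by parts gives $\int t^i\kappa(t)\,dt=0$ for $0\le i<d$. Thus the Fourier transform of $\kappa$ vanishes to order $d$ at the origin, and

$$\big|\widehat{\kappa^{(i)}}(\omega)\big|^2\lesssim\min(1,|\omega|^{2d})\le|\omega|^m\qquad(0\le i\le k+d). \tag{2}$$

Define $F_w(h)=\int f(x,y)\,\Phi\big((h(x)-y)/w\big)\,dx\,dy$. Then $|F-F_\eta|\lesssim\eta$, and

$$F_\eta=F_W+\sum_{w\in\{\eta,\,2\eta,\,4\eta,\dots,W/2\}}(F_w-F_{2w}). \tag{3}$$

We first handle the smooth term $F_W$.

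**Lemma 2.4.** *Divide $\Theta$ into boxes of side $\sigma=W/R$. From $\eta^{-2}$ uniform samples, in time $\lesssim\eta^{-2}$, one can compute a polynomial of degree at most $k$ for each box. With probability at least $1-1/(20d)$, each differs from $F_W$ on its box by $\lesssim\eta$.*

*Proof.* Let $p_j=(x_j,y_j)$, for $j\le n=\eta^{-2}$, be the samples. For a class of sets of VC dimension at most $d+1$, the expected maximum difference between empirical and true measure is $O(\sqrt{d/n})$ [24, Theorem 8.3.23]. Apply this to the sets $H\cap\{f>t\}$ and $H\cap\{f<-t\}$, and integrate over $t\in[0,1]$. By Markov's inequality, with the stated probability,

$$\Big|\frac1n\sum_{p_j\in H}f(p_j)-\int_Hf\Big|\lesssim\eta\quad\text{for all half-spaces }H.$$

We have $\Phi((h(x)-y)/W)=\int\phi(t)\,\mathbf 1[y\le h(x)-Wt]\,dt$. Therefore $\frac1n\sum_jf(p_j)\Phi((h(x_j)-y_j)/W)$ differs from $F_W(h)$ by $\lesssim\eta$ for all $h$.

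Divide the cube into cells of side $\sigma$. As $(x,y)$ ranges over one cell and $h$ over one box, the argument $(h(x)-y)/W$ stays within $2d/R$ of its value at the lowest corners. Replace $\Phi$ by its Taylor polynomial of degree $k$ at that value. The error is $\lesssim R^{-k-1}$, and the result has degree at most $k$ in $(x,y)$ and at most $k$ in $(a,b)$.

The contribution of a cell to a box is now determined by the sums $\sum f(p_j)p_j^\alpha$ over the samples in the cell, for $|\alpha|\le k$. All these sums take time $\lesssim n$ to compute. The number of pairs of a cell and a box is $\lesssim\sigma^{-2d}=R^{6d^2+8d}\le\eta^{-2}$. □

### 2.2 Jets

Fix a width $w$ from (3), and let $s=w/R$. For $0\le i\le k+d$, define

$$P_i(x,t)=\frac{R^{-i}}{w}\int f(x,y)\,\kappa^{(i)}\Big(\frac{t-y}{w}\Big)dy .$$

Then $|P_i|\le\Lambda R^{-i}$ and $s\,\partial_tP_i=P_{i+1}$. Moreover,

$$(F_w-F_{2w})(h)=w\int P_0(x,h(x))\,dx. \tag{4}$$

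By Taylor's theorem, for $i\le k$ and $|\ell|\le d$,

$$\Big|P_i(x,t+s\ell)-\sum_{j=0}^{k-i}\frac{\ell^j}{j!}P_{i+j}(x,t)\Big|\le\Lambda^2R^{-k-1}. \tag{5}$$

Let $\lambda\in[w,1]$ be a power of $1/R$, to be chosen later. Form a tree with root $[0,1]^m$, in which each cube of side $\rho>\lambda$ is divided into $R^m$ children of side $\rho/R$. Its height is at most $L$. For a cube $Q$ with side $\rho$ and lowest corner $x_Q$, let $z_Q(x)=(x-x_Q)/\rho$ be the local coordinates.

**Definition 2.1 (Grid and jet).** *The* grid *$N_Q$ consists of the affine functions $u=s(c+v\cdot z_Q)$ with $c\in\mathbb Z$, $v\in\mathbb Z^m$, and $\|v\|_\infty\le\rho/s$. The* jet *$J_Q(u)$ is the vector with coordinates*

$$J_Q(u)_{i,\alpha}=\mathop{\mathbb E}_{x\in Q}\big[z_Q(x)^\alpha\,P_i(x,u(x))\big],\qquad \alpha\in\mathbb Z_{\ge0}^m,\quad|\alpha|\le i\le k.$$

We use the maximum norm on jets. A jet has $\lesssim1$ coordinates and norm at most $\Lambda$. The next lemma shows that few jets are large, whatever the size of the grid.

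**Lemma 2.5.** *For every cube $Q$ in the tree, $\sum_{u\in N_Q}\|J_Q(u)\|^2\lesssim R^d/w$.*

*Proof.* For $z\in[0,1]^m$, put $f_z(t)=f(x_Q+\rho z,st)$ and $p_i(z,t)=P_i(x_Q+\rho z,st)$. Then $\|f_z\|_2^2\le1/s$. Taking Fourier transforms in $t$ gives $\hat p_i(z,\omega)=R^{-i}\hat f_z(\omega)\widehat{\kappa^{(i)}}(R\omega)$. For real $(v,c)\in\mathbb R^d$, any $i\le k+d$, and any $\alpha$, define

$$B_{i,\alpha}(v,c)=\int_{[0,1]^m}z^\alpha\,p_i(z,c+v\cdot z)\,dz .$$

The Fourier transform of $B_{i,\alpha}$ in $c$ is $\int z^\alpha\hat p_i(z,\omega)e^{2\pi\mathrm i\,\omega v\cdot z}dz$. Apply Plancherel's identity first in $c$ and then in $v$. By (2),

$$\|B_{i,\alpha}\|_2^2=\iint|\omega|^{-m}z^{2\alpha}|\hat p_i(z,\omega)|^2\,dz\,d\omega\lesssim R^m\int\|f_z\|_2^2\,dz\le\frac{R^d}{w}. \tag{6}$$

Coordinates of jets are values of the functions $B_{i,\alpha}$, with $i\le k$, at integer points. To pass from integrals to sums, apply the inequality $|g(0)|\le\int_0^1(|g|+|g'|)$ in each variable, followed by Cauchy–Schwarz. This gives

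$$\sum_{n\in\mathbb Z^d}|B_{i,\alpha}(n)|^2\le2^d\sum_{I\subseteq[d]}\|\partial_IB_{i,\alpha}\|_2^2,$$

where $\partial_I$ differentiates once in each variable of $I$. Since $\partial_cB_{i,\alpha}=B_{i+1,\alpha}$ and $\partial_{v_j}B_{i,\alpha}=B_{i+1,\alpha+e_j}$, every term on the right is bounded by (6). □

Next, we express the jets of a cube through the jets of its children.

**Lemma 2.6.** *For each child $Q'$ of $Q$, there is a linear map $\mathrm{Lift}_{Q'}$ from jet-valued functions on $N_{Q'}$ to jet-valued functions on $N_Q$ with the following properties.*

(a) *It increases the supremum norm by a factor of at most $\Lambda$.*

(b) *Each input entry affects at most $R^m$ output entries. These can be listed and computed in time $\lesssim1$ each.*

(c) *For a uniformly random child $Q'$ and every $u\in N_Q$,*
$$\big\|J_Q(u)-\mathbb E\,(\mathrm{Lift}_{Q'}J_{Q'})(u)\big\|\le\Lambda^2R^{-k-1}.$$

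*Proof.* Write $z'=z_{Q'}$, so that $z_Q=z_Q(x_{Q'})+z'/R$. A function $u=s(c+v\cdot z_Q)$ in $N_Q$ equals $s(c'+v'\cdot z')$, where $v'=v/R$ and $c'=c+v\cdot z_Q(x_{Q'})$. Round $c'$ and the coordinates of $v'$ down to obtain $u'\in N_{Q'}$. Given $u'$, there are at most $R^m$ choices of $v$, and each determines $c$.

We have $u=u'+s\ell(z')$ for an affine function $\ell$ whose $d$ coefficients lie in $[0,1]$. By (5), the average of $z_Q^\alpha P_i(x,u(x))$ over $Q'$ is within $\Lambda^2R^{-k-1}$ of

$$\sum_{j=0}^{k-i}\frac1{j!}\mathop{\mathbb E}_{x\in Q'}\big[z_Q^\alpha\,\ell(z')^j\,P_{i+j}(x,u'(x))\big].$$

As a polynomial in $z'$, the product $z_Q^\alpha\ell^j$ has degree at most $i+j$, and the absolute values of its coefficients sum to at most $d^j$. So the displayed expression is a linear combination of the coordinates of $J_{Q'}(u')$, with total absolute weight at most $e^d\le\Lambda$. Define $(\mathrm{Lift}_{Q'}Z)(u)_{i,\alpha}$ to be the same combination of the coordinates of $Z(u')$. This gives (a) and (b). Averaging over $Q'$ gives (c). □

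### 2.3 Computing the Large Jets

**Definition 2.2 (Good table).** *A* table *for $Q$ is a jet-valued function $Z$ on $N_Q$ with finitely many nonzero entries, stored in a balanced search tree. It is* $\beta$-good *if $\|Z(u)-J_Q(u)\|\le\beta$ for all $u$, and $\|J_Q(u)\|\ge\beta/4$ whenever $Z(u)\ne0$.*

By Lemma 2.5, a $\beta$-good table has at most $S(\beta)$ entries, for an explicit bound $S(\beta)\lesssim R^d/(w\beta^2)$. Let $\beta_r=\Lambda2^{-r}$ for $r\ge0$. The empty table is $\beta_0$-good.

---

**Algorithm 1:** $\mathrm{Table}(Q,\beta)$.

**input:** a cube $Q$ in the tree; an accuracy $\beta\in(0,\Lambda]$; access to $f$.

1. If $\beta=\Lambda$, **return** the empty table.
2. If $Q$ is a leaf, query $n=\lceil\Gamma/(w\beta^2)\rceil$ independent uniform points $(x_j,y_j)$ of $Q\times[0,1]$, and set
$$Y(u)_{i,\alpha}=\frac1{nw}\sum_{j=1}^nf(x_j,y_j)\,z_Q(x_j)^\alpha R^{-i}\kappa^{(i)}\Big(\frac{u(x_j)-y_j}{w}\Big).$$
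3. Otherwise, set $Y=0$, and let $r^*$ be the least $r$ with $\beta_r\le\beta/(16\Lambda)$. For $r=1,\dots,r^*$, repeat the following $n_r=\lceil\Gamma\beta_r^2/\beta^2\rceil$ times.
   - Choose a uniformly random child $Q'$ of $Q$.
   - Add $\frac1{n_r}\mathrm{Lift}_{Q'}\big(\mathrm{Table}(Q',\beta_r)-\mathrm{Table}(Q',\beta_{r-1})\big)$ to $Y$.
4. Delete all entries of $Y$ of norm at most $\beta/2$.
5. If at most $S(\beta)$ entries remain, **return** $Y$. Otherwise, **return** the empty table.

---

All calls use fresh randomness. The recursion and the queried points do not depend on $f$, so the algorithm is nonadaptive.

**Lemma 2.7.** *Let $\beta^\circ=\eta/(Rw)$ and $M_w=R^3w\eta^{-2}$. The call $\mathrm{Table}([0,1]^m,\beta^\circ)$ makes at most $M_w$ queries and takes time at most $R^{2d}(\lambda/w)^mM_w$. It returns a $\beta^\circ$-good table with probability at least $1-1/R$.*

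*Proof.* We have $\beta^\circ\ge R^{-L-1}$, and each level of recursion divides the accuracy parameter by at most $32\Lambda$. Since $R$ is large, every call has $\beta\ge R^{-L-2}$. Consequently, in every call,

$$r^*\lesssim\log R,\qquad \Lambda^2R^{-k-1}\le\beta/16,\qquad n_r\le2\Gamma\beta_r^2/\beta^2.$$

*Cost.* Let $K=R^{2d}(\lambda/w)^m$. We show by induction that a call on a cube of height $t$ makes at most $\Gamma^{2t+2}/(w\beta^2)$ queries, and that its time is at most $K$ times this bound.

A leaf makes at most $2\Gamma/(w\beta^2)$ queries. Each queried point affects at most $(3\lambda/s)^m(4R+1)$ entries, so it is processed in time at most $K$.

At height $t\ge1$, consider one repetition with index $r$. Its two recursive calls take time at most $2K\Gamma^{2t}/(w\beta_r^2)$. By Step 5 and Lemma 2.6(b), lifting and adding their tables takes time $\lesssim R^mS(\beta_r)\log R$. This is at most $K/(w\beta_r^2)$, even if we include the later pruning of these entries. The total is at most

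$$\sum_{r=1}^{r^*}\frac{2\Gamma\beta_r^2}{\beta^2}\cdot\frac{3K\Gamma^{2t}}{w\beta_r^2}=\frac{6r^*K\Gamma^{2t+1}}{w\beta^2}\le\frac{K\Gamma^{2t+2}}{w\beta^2}.$$

Queries are counted in the same way. At the root, $\Gamma^{2L+2}\le R$, which gives the stated bounds.

*Correctness.* Suppose that, before Step 4, $\|Y(u)-J_Q(u)\|\le\beta/4$ for all $u$. Then every surviving entry has $\|J_Q(u)\|\ge\beta/4$, and every other entry has $\|J_Q(u)\|\le3\beta/4$. So the pruned table is $\beta$-good, and Step 5 returns it. It remains to bound the probability that $Y$ is less accurate than this.

If $|u(x_Q)|>d+2$, then $|u|>3$ on $Q$. In that case $J_Q(u)$, the estimate in Step 2, and the lift of every good table all vanish at $u$. So a union bound needs to cover only $R^{O(dL)}$ coordinates.

At a leaf, each summand in Step 2 has mean $wJ_Q(u)_{i,\alpha}$ and absolute value at most $\Lambda$. It is nonzero with probability at most $4w$. By Bernstein's inequality, a given coordinate has error above $\beta/8$ with probability at most $2\exp(-\Gamma/(640\Lambda^2))$. Since $R$ is large, the call fails with probability at most $e^{-\sqrt\Gamma}$.

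At an internal cube, we analyze a corrected version $Y^*$ of $Y$. Whenever a recursive call $\mathrm{Table}(Q',\beta_r)$ returns a table that is not $\beta_r$-good, replace that table by the restriction of $J_{Q'}$ to its entries of norm at least $\beta_r/4$. This restriction is $\beta_r$-good. Denote the corrected output by $Z_r(Q')$.

The distribution of $\mathrm{Lift}_{Q'}Z_r(Q')$ is the same in repetitions with index $r$ and with index $r+1$. So the expectation telescopes:

$$\mathbb E\,Y^*=\mathbb E\,\mathrm{Lift}_{Q'}Z_{r^*}(Q').$$

By Lemma 2.6(a) and (c), this is within $\Lambda\beta_{r^*}+\beta/16\le\beta/8$ of $J_Q$.

For each $r$, the $n_r$ lifted differences are independent and bounded by $3\Lambda\beta_r$. By Hoeffding's inequality, a given coordinate of their average deviates from its mean by more than $\beta/(16r^*)$ with probability at most

$$2\exp\Big(-\frac{\Gamma}{4608\,\Lambda^2(r^*)^2}\Big).$$

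Hence, except with probability $e^{-\sqrt\Gamma}$, the table $Y^*$ is within $3\beta/16$ of $J_Q$ everywhere. Also, $Y=Y^*$ unless a recursive call fails.

By induction, the failure probability of a call is at most $e^{-\sqrt\Gamma}$ times the number of calls in its recursion tree. That number is $R^{O(dL)}$ by the time bound, so the root fails with probability at most $1/R$. □

### 2.4 Assembling the Approximation

*Proof of Theorem 2.2.* Apply Lemma 2.4. For each $w$ in (3), apply Lemma 2.7 with the power $\lambda$ of $1/R$ that lies in $[w,Rw)$. There are at most $L\log_2R$ widths, so all these computations succeed with probability at least $1-1/(10d)$.

Fix $w$, and divide $\Theta$ into boxes of side $s=w/R$. The lowest corner $u$ of each box belongs to the grid of the root. For $h$ in that box, $\ell=(h-u)/s$ has coefficients in $[0,1]$. By (4) and (5), the value $(F_w-F_{2w})(h)$ is within $w\Lambda^2R^{-k-1}$ of

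$$w\sum_{j=0}^k\frac1{j!}\int\ell(x)^jP_j(x,u(x))\,dx.$$

This is a polynomial in $(a,b)$ of degree at most $k$. It is also a linear combination of the coordinates of the jet at $u$, with total absolute weight at most $we^d$. Substituting the table entry for the jet gives a polynomial that differs from $F_w-F_{2w}$ on the box by $\lesssim w\beta^\circ=\eta/R$. This polynomial is zero unless $u$ is in the table. We keep only the boxes whose corners are in the table.

The kept boxes for all widths, together with the boxes of Lemma 2.4, are dyadic. Insert them into a forest of $2^d$-ary trees rooted at the unit boxes of $\Theta$, splitting a node into all its children whenever it strictly contains an inserted box. Assign to each leaf the sum of the polynomials on the path from its root. By (3), this sum differs from $F$ on the leaf by $\lesssim\eta+(\eta/R)\log R\lesssim\eta$.

**Output Size.** The number of inserted boxes is

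$$\lesssim(R/W)^d+\sum_wR^{d+2}w\eta^{-2}\le R^L+R^{-2d-1}\eta^{-2}.$$

The forest has depth $\lesssim\log R$. So it has at most $\eta^{-2}/R=\eta^{-2+1/L}$ nodes.

**Query Complexity and Running Time.** By Lemma 2.7, all tables together take time at most $\sum_wR^{3d+2}w\eta^{-2}\le\eta^{-2}/R$. Lemma 2.4 and the construction of the forest take time $\lesssim\eta^{-2}$. The number of queries is at most the running time. □

**Remark 2.8 (Precision).** The moments and table entries are sums of values of piecewise polynomials of degree $\mathrm{poly}(d)$, and the bounds $\beta/8$ and $3\beta/16$ above leave room for rounding. So it suffices to compute with $\mathrm{poly}(d)\log(1/\epsilon)$ bits per number. The procedure of [22] has bit complexity nearly linear in the length of the coefficients. Hence the algorithm of Theorem 2.1 uses $2^{\mathrm{poly}(d)}\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ bit operations.

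**Remark 2.9 (Other universes).** In [2], a figure may lie in any convex body $U$. By John's theorem, some affine image of $U$ lies in the cube and has volume $V\ge d^{-O(d)}$. Given this map, the value $V$, and a membership test for $U$, we can set $f=0$ outside $U$ and use accuracy $V\epsilon$. Thus Theorem 2.1 holds for such universes too.

## 3 The Uniform Algorithms

### 3.1 Figures in the Plane

In the plane, $O(\epsilon^{-2})$ samples suffice to build a substitute figure that can be queried freely.

**Theorem 3.1.** *Let $\mathcal P$ be any nonempty family of convex figures in $[0,1]^2$. If $\mathcal P$ has an adaptive $\epsilon$-approximation algorithm with running time $T(\epsilon)$, then it has a uniform one with $O(\epsilon^{-2})$ samples and running time $O(\epsilon^{-2}+T(\epsilon/2))$.*

For half-planes and for convexity, $T(\epsilon)=\Omega(\epsilon^{-2})$ (see Section 4.1). So the bound is $O(T(\epsilon/2))$ for both properties.

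*Proof.* Divide the square into $N\times N$ pixels, where $N$ is a sufficiently large constant times $1/\epsilon$. Draw a Poisson number of samples with mean $N^2$, and abort if that number exceeds $100N^2$. We analyze the process without this cutoff, which adds at most $0.01$ to the failure probability.

Give each pixel the color of its first sample, or a uniformly random color if it has none. Let $C'$ be the resulting figure, and let $f'$ be its sign function. The pixel colors are independent. Also $\mathbb Ef'=c_0\bar f$, where $c_0=1-1/e$ and $\bar f$ is the average of $f$ on each pixel.

For a convex set $K$ in the square, let $X_K=\int_K(f'-c_0\bar f)$. By Hoeffding's lemma, $X_K-X_{K'}$ is subgaussian with variance parameter

$$\sum_{\text{pixels }p}\big(\mathrm{area}(K\cap p)-\mathrm{area}(K'\cap p)\big)^2\le N^{-2}\,\mathrm{area}(K\triangle K').$$

The convex subsets of the square have a $\delta$-net of size $\exp(O(\delta^{-1/2}))$ with respect to the area of the symmetric difference [8]. Dudley's entropy bound [24, Theorem 8.1.3] therefore gives

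$$\mathbb E\sup_K|X_K|=O\Big(\frac1N\int_0^1t^{-1/2}dt\Big)=O(1/N).$$

The boundary of $K$ meets $O(N)$ pixels, so $|\int_K(\bar f-f)|=O(1/N)$. By (1) and Markov's inequality, with probability at least $0.99$, every convex $K$ satisfies

$$\Big|\big(\mathrm{dist}(C',K)-\tfrac12\big)-c_0\big(\mathrm{dist}(C,K)-\tfrac12\big)\Big|\le\epsilon/20. \tag{7}$$

Run the given algorithm on $C'$ with accuracy $\epsilon/2$, answering each query by an array lookup. Let $\theta$ be the median of a constant number of runs, and output $\frac12+(\theta-\frac12)/c_0$. With probability at least $2/3$, the error is at most $0.55\,\epsilon/c_0<\epsilon$. □

**Corollary 3.2.** *In time $O(\epsilon^{-2})$, a uniform algorithm can approximate the distance from a figure in $[0,1]^2$ to the half-plane property within $\epsilon$, and find a half-plane that is within $\epsilon$ of optimal, with probability at least $2/3$.*

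*Proof.* Apply Theorem 2.1 once to $C'$, with accuracy $\epsilon/2$. By (7), the half-plane it finds is within $0.6\,\epsilon/c_0<\epsilon$ of optimal for $C$. The distance is recovered as above. □

### 3.2 Figures in Higher Dimensions

For $d\ge3$, a substitute figure would need $\epsilon^{-d}$ cells. Instead, we stop the recursion of Algorithm 1 at columns that are thick enough to receive many uniform samples.

**Theorem 3.3.** *For all fixed $d\ge3$ and $\gamma>0$, there is a uniform $\epsilon$-approximation algorithm for the half-space property of figures in $[0,1]^d$ with running time $O(\epsilon^{-(d+1)/2-\gamma})$. With probability at least $2/3$, it also finds a half-space that is within $\epsilon$ of optimal.*

*Proof.* Run the algorithm of Section 2 with $L=\max(5d^2,\lceil(3d+3)/\gamma\rceil)$. Lemma 2.4 already uses only uniform samples. For width $w$, now choose $\lambda\in[\sqrt w,R\sqrt w)$.

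Draw $2M_w\lambda^{-m}$ fresh samples and distribute them among the $\lambda^{-m}$ columns $Q\times[0,1]$, where $Q$ is a leaf. By the Chernoff bound, every column receives at least $M_w$ samples, except with probability $\lambda^{-m}e^{-M_w/4}\le1/R$. Given the counts, the samples are independent and uniform in their columns.

Answer the requests of Step 2 with unused samples from the appropriate column. By Lemma 2.7, there are at most $M_w$ requests in total. So, apart from the exceptional event, the simulation is exact.

The time for width $w$, including sampling, is

$$\lesssim M_w\big(\lambda^{-m}+R^{2d}(\lambda/w)^m\big)\lesssim R^{3d+2}\,w^{1-m/2}\,\eta^{-2}.$$

Since $m\ge2$ and $w\ge\eta$, the sum over all widths is $\lesssim R^{3d+3}\eta^{-(d+1)/2}\le\eta^{-(d+1)/2-\gamma}$. The assembly and maximization steps are unchanged. □

## 4 The Lower Bounds

### 4.1 Preliminaries on Random Colorings and Stripes

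For $\mu:[0,1]^d\to[-1,1]$, define

$$D(\mu)=\min_H\Big(\frac12+\frac12\int\mu-\int_H\mu\Big),$$

where $H$ ranges over half-spaces. If $\mu$ is the sign function of a figure, then $D(\mu)$ is its distance to the half-space property.

**Lemma 4.1.** *Let $\mu$ be constant on the grid cells of side $1/n_0$, and let $n$ be a multiple of $n_0$. Let $f$ take an independent value $\pm1$, with mean $\mu$, on each grid cell of side $1/n^2$. Then $\mathbb E\sup_K|\int_K(f-\mu)|\to0$ as $n\to\infty$, where $K$ ranges over convex figures.*

*Proof.* Up to volume $O_d(1/n)$, each $K$ is a union of cells of side $1/n$. Each such cell contains $n^d$ independent values. So the expected sum, over these cells, of the absolute value of the integral of $f-\mu$ is at most $n^{-d/2}$. □

In particular, color the small cells black independently with probability $p\le1/2$. The distances to the half-space property and to convexity then both tend to $p$. Distinguishing $p=1/4$ from $p=1/4+3\epsilon$ takes $\Omega(\epsilon^{-2})$ queries, even adaptively. This is the lower bound noted in [3]. It shows that Theorem 2.1, for fixed $d$, and Corollary 3.2 are optimal.

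Our other hard instances are stripes. Let $\mathrm{sq}(t)=1$ if the fractional part of $t$ is less than $1/2$, and let $\mathrm{sq}(t)=-1$ otherwise. For nonzero $\xi\in\mathbb Z^d$, let $f_\xi(p)=\mathrm{sq}(\xi\cdot p)$.

**Lemma 4.2.** *For every $\mu$ and every nonzero $\xi\in\mathbb Z^d$, we have $D(\mu)\le\frac12-\frac1{4\|\xi\|_1}\int\mu f_\xi$.*

*Proof.* The cube splits into $2\|\xi\|_1$ slabs on which $f_\xi$ is constant. On one of them, the integral of $\mu$ has absolute value at least $\delta=\int\mu f_\xi/(2\|\xi\|_1)$. This slab is the difference of two nested half-spaces. For one of the two, the expression defining $D$ differs from $1/2$ by at least $\delta/2$. Passing to the complementary half-space changes the sign of this difference. □

### 4.2 The Lower Bound for Statistical Queries

A *statistical query* [17] with tolerance $\tau$ specifies a function $g:[0,1]^d\times\{\pm1\}\to[-1,1]$ and receives any number within $\tau$ of $\int g(p,f(p))\,dp$. Such a query can be answered by averaging about $\tau^{-2}$ uniform samples.

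**Theorem 4.3.** *Let $\epsilon\le1/(20d)$. If an $\epsilon$-approximation algorithm for the half-space property accesses its input only through $q$ statistical queries with tolerance $\tau$, then $q\tau^{-2}\ge\frac1{18}\lfloor1/(20d\epsilon)\rfloor^d$. In particular, for fixed $d$, either $q$ or $\tau^{-2}$ is $\Omega(\epsilon^{-d/2})$.*

*Proof.* We use the orthogonality argument of Blum et al. [4]. Let $n=\lfloor1/(20d\epsilon)\rfloor$. Let $\mathcal A$ consist of the functions $f_\xi$ for which $\xi\in\{1,\dots,n\}^d$ has coordinates with greatest common divisor 1. Then $|\mathcal A|\ge n^d(1-\sum_{j\ge2}j^{-2})\ge n^d/3$. The Fourier series of $f_\xi$ is supported on nonzero multiples of $\xi$, so $\mathcal A$ is orthonormal. By Lemma 4.2, its members have $D\le1/2-5\epsilon$.

Let $\mathcal B$ consist of $|\mathcal A|$ distinct functions $\mathrm{sq}(2^jp_1)$ with integers $j\ge\log_2(1/\epsilon)$. These are also orthonormal. Integrating along lines parallel to the first axis shows that they have $D\ge1/2-\epsilon$.

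Write each query as $g(p,\sigma)=g_0(p)+\sigma g_1(p)$, where $|g_1|\le1$. Let the oracle answer $\int g_0$ whenever this is a valid answer. Fix the algorithm's randomness, and consider the run in which all answers have this form. By Bessel's inequality, each answer is invalid for at most $\tau^{-2}$ members of each family.

If $q\tau^{-2}<|\mathcal A|/6$, then a random member of either family produces this same run with probability greater than $5/6$. So the output distributions for the two families have total variation distance less than $1/3$. But an output below $1/2-3\epsilon$ must have probability at least $2/3$ on $\mathcal A$ and at most $1/3$ on $\mathcal B$, a contradiction. □

### 4.3 The Conditional Lower Bound for All Uniform Algorithms

We use the following form of Learning with Errors (LWE) [21]. Let $q\in[n^3,2n^3]$ be prime, and let $\chi$ be the rounded Gaussian distribution with standard deviation $n$. A secret $\mathbf s$ is drawn from $\chi^n$. The algorithm receives as many independent pairs $(\mathbf a,b)\in\mathbb Z_q^n\times\mathbb Z_q$ as it requests, with $\mathbf a$ uniform. It must distinguish the case where $b$ is independent and uniform from the case where $b=\langle\mathbf a,\mathbf s\rangle+e$ with fresh $e\sim\chi$.

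Drawing the secret from $\chi^n$ rather than uniformly does not make the problem easier [1]. The *subexponential LWE assumption* says that, for every $\gamma>0$, no algorithm achieves constant advantage in time $2^{O(n^{1-\gamma})}$. In this subsection, time counts bit operations.

**Theorem 4.4.** *Suppose that, for some constant $c\ge1$, a uniform $\epsilon$-approximation algorithm for the half-space property runs in time $O(2^{d^c}\epsilon^{-c})$ for all $d$ and $\epsilon$. Then LWE can be solved with advantage $1/3-o(1)$ in time $2^{O(n^{c/(c+1)}\log n)}$, contrary to the subexponential LWE assumption.*

*Proof.* We pack many LWE coordinates into one real coordinate, as in the modulus–dimension tradeoff of Brakerski et al. [6]. Periodic labels were used to prove hardness of learning half-spaces in [11, 23].

Let $d=\lceil n^{1/(c+1)}\rceil$, $t=\lceil n/d\rceil$, and $\epsilon=q^{-t}$. Pad each $\mathbf a$ with uniform coordinates and $\mathbf s$ with zeros, so that both are indexed by $[d]\times[t]$. Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. Given $(\mathbf a,b)$, draw $u_0,\dots,u_d$ uniformly from $[0,1)$, and form the point $p$ with

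$$p_j=\sum_{i=1}^ta_{j,i}\,q^{-i}+u_jq^{-t}.$$

Give it the label $\mathrm{sq}((b+u_0)/q)$. The point $p$ is uniform in the cube. For a fixed secret, the conditional mean $\mu(p)$ of the label is constant on grid cells of side $q^{-t}$. If $b$ is uniform, then $\mu=0$ and $D(\mu)=1/2$.

Now let $b=\langle\mathbf a,\mathbf s\rangle+e$. With probability $1-o(1)$, we have $0<\|\mathbf s\|_1\le q/100$. Fix such a secret, and let $\xi_j=\sum_is_{j,i}q^{i-1}$. Then $0<\|\xi\|_1\le q^t/100$. Modulo 1, the number $q^{i-1}p_j$ is within $1/q$ of $a_{j,i}/q$. Hence, modulo 1, $\xi\cdot p$ is within $(\|\mathbf s\|_1+|e|+1)/q$ of $(b+u_0)/q$.

For large $n$, this bound is at most $1/50$ with probability at least $0.99$. Since $\xi\cdot p$ is uniform modulo 1, the label differs from $f_\xi(p)$ with probability at most $0.01+4/50$. Thus $\int\mu f_\xi\ge0.8$, and Lemma 4.2 gives $D(\mu)\le1/2-20\epsilon$.

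It remains to account for the fact that these labels are random, whereas the algorithm expects a figure. Consider the random figures that Lemma 4.1 associates with $\mu$. As the grid gets finer, their distance to the half-space property converges to $D(\mu)$ in probability. The probability that two of the algorithm's samples share a cell tends to zero. Samples in distinct cells have independent labels with mean $\mu$, exactly as ours do. It follows that, on our samples, the algorithm's output is within $2\epsilon$ of $D(\mu)$ with probability at least $2/3$.

Comparing the output with $1/2-10\epsilon$ therefore solves LWE with advantage $1/3-o(1)$. The time is polynomial in $n\,2^{d^c}q^{ct}$, which is $2^{O(n^{c/(c+1)}\log n)}$. □

## 5 Conclusion and Open Problems

With queries, approximating the distance to a half-space takes time $\Theta(\epsilon^{-2})$ in every fixed dimension, and adaptivity is unnecessary. Uniform samples achieve this bound in the plane and almost achieve it in three dimensions. Under the subexponential LWE assumption, they cannot match our query algorithm as the dimension grows, although $O(d/\epsilon^2)$ of them contain enough information.

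Several questions remain. Is $d=4$ the first dimension in which uniform algorithms need an exponent larger than 2? Theorem 4.3 applies only to statistical queries, and Theorem 4.4 lets the dimension grow, so neither settles this. Our factor $2^{\mathrm{poly}(d)}$ is far too large for practical use, and we do not know whether $2^{O(d)}$ is possible. Finally, Theorem 3.1 shows that queries do not speed up approximating the distance to planar convexity, but it does not determine the optimal running time for that problem.
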